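\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fm}{\mathbf{F}}
\newcommand{\Run}{R^{\rm un}}
\newcommand{\Rac}{R^{\rm ac}}
\newcommand{\Rpc}{R^{\rm pc}}

\begin{document}
\sloppy

\title{Caching with Overlapping Requests and Uncoded Placement: Exact Rates and the Limits of the Acyclic Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $m$ files is connected by a shared link to $n$ users. Each user caches $M$ files' worth of uncoded bits and requests $L$ files. For $L=1$ the optimal worst-case rate equals the acyclic bound of index coding. For $L>1$ and $m<nL$ the problem has remained open. We prove that the acyclic bound is the optimal rate for all $n$ and $M$ when $m\le 2L$. We then show that it is not the answer in general. For $m\ge3L$, $n\ge\binom mL$ and $M\le m/n$, a new converse gives the exact rate $m-M(m+L)/(2L)$, which exceeds the acyclic bound unless $L$ divides $m$. When $L$ does divide $m$, a tensor product code attains the bound whenever every file is requested more than $\lceil nM/m\rceil$ times, and the worst-case rate is within a factor $1+O(n^{-1/2})$ of it, uniformly in $m$, $L$ and $M$. Finally, for fixed $m$, $L$ and $0<M<m$, the acyclic bound is tight as $n\to\infty$ if and only if $m\le2L$ or $L$ divides $m$.
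\end{abstract}

\section{Introduction}

Caches at the edge of a network allow one coded transmission to serve many users. Maddah-Ali and Niesen \cite{MN} established this for a server with $m$ files and $n$ users, each of which stores $M$ files and requests one. If the caches hold uncoded bits, that problem is solved \cite{WTP,YMA}. The converse is the acyclic bound of index coding \cite{BBJK}. Yu, Maddah-Ali and Avestimehr \cite{YMA} matched it by observing that repeated requests make some of the transmissions of \cite{MN} linearly dependent.

A cache at a small base station serves several terminals, and therefore places several requests at once. The case of distinct requests appears in \cite{MNdec}. Ji, Tulino, Llorca and Caire \cite{JTLC} formulated the general problem, with $L$ arbitrary requests per user. They showed that coding across the requests can give an order gain over the \emph{direct scheme}, which applies \cite{MN} $L$ times, and they determined the optimal rate within a factor of $18$. This factor was lowered to $11$ in \cite{ST} and to $4$ in \cite{GR}. A further converse is given in \cite{LLKL}.

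Exact results are scarce even for uncoded placement. The direct scheme is optimal when $m\ge nL$ \cite{PUE}. For smaller libraries one can divide the requests into rounds and apply \cite{YMA} in each round \cite{WU,PR}. However, three users who request $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$ already force some file into two different rounds, and part of the gain is then lost. Wei and Ulukus \cite{WU} derived converse bounds for the placement of \cite{MN}. Their work and that of Wan, Tuninetti, Ji and Caire \cite{WTJC} settle this placement for $n\le4$, $L=2$ and $M=m/n$.

In this work we ask whether the theorem of \cite{YMA} extends to multiple requests. All our optimality statements assume uncoded placement and allow arbitrary, possibly nonlinear, delivery. There are three contributions.

First, we find the entire worst-case tradeoff, for every $n$, when $m\le2L$. The scheme is based on Reed--Solomon codes.

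Second, we construct a tensor product code whose rate is the formula of \cite{YMA} evaluated at a possibly fractional number $m/L$ of distinct demands, provided that every file is requested more than $\lceil nM/m\rceil$ times. When $L$ divides $m$, this leads to the worst-case rate within a factor $1+1/(\sqrt n-1)$, and to the average rate for uniform requests up to a term exponentially small in $n$.

Third, we prove a converse that goes beyond the acyclic bound. It gives the exact rate for $M\le m/n$ when $m\ge3L$ and $n\ge\binom mL$. It also shows that, with many users, the acyclic bound is unattainable at \emph{every} $0<M<m$ if $m>2L$ and $L\nmid m$. Together, these results identify all pairs $(m,L)$ for which that bound is asymptotically tight. Section~\ref{sec:disc} lists the cases in which the exact rate remains unknown.

\section{Network Model and Problem Formulation}

We use the model of \cite{JTLC}. The files $W_1,\dots,W_m$ are independent and uniform on $\FF_2^B$. User $u\in\{1,\dots,n\}$ requests a set $F_u$ of $L$ distinct files, and these sets form the request matrix $\Fm$. We write $D_f=\{u:f\in F_u\}$ and
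\[
t=nM/m,\qquad p=M/m,\qquad q=m/L .
\]

\begin{defn}
{\bf (Uncoded Caching Phase)} Before $\Fm$ is known, user $u$ stores a subset $Z_u$ of at most $MB$ library bits. The part of $Z_u$ taken from file $f$ is denoted by $Z_{u,f}$.
\hfill$\lozenge$
\end{defn}

\begin{defn}
{\bf (Delivery Phase)} The server sends a codeword $X$ of at most $RB$ bits, which is any function of the library and $\Fm$. User $u$ must recover the files in $F_u$ from $(X,Z_u,\Fm)$. We let $\Run(M,L)$ be the infimum of the rates $R$ for which, with some uncoded caching phase, the error probability vanishes as $B\to\infty$ for every $\Fm$.
\hfill$\lozenge$
\end{defn}

For integer $t$, the \emph{combinatorial placement} of \cite{MN} divides file $f$ into $\binom nt$ equal packets $W_{f,T}$, indexed by the sets $T$ of $t$ users. User $u$ stores the packets with $u\in T$. The direct scheme sends $L$ sums of packets for each set $S$ of $t+1$ users, from which each $u\in S$ obtains $W_{f,S\setminus\{u\}}$ for all $f\in F_u$. Its rate is $L(n-t)/(t+1)$.

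Let $\ell_i(x)=\min\{L,(x-(i-1)L)^+\}$. This is the size of the $i$-th block when $x$ files are cut into blocks of $L$. For $t=0,\dots,n-1$ define
\begin{align}
\Rac(t)&=\sum_{i=1}^n\ell_i(m)\binom{n-i}{t}\Big/\binom nt,\label{eq:ac}\\
\Rpc(t)&=L\,\frac{n-t}{t+1}\left[1-\prod_{i=0}^t\Big(1-\frac q{n-i}\Big)^+\right].\label{eq:pc}
\end{align}
Both are set to zero at $t=n$ and are interpolated linearly between integers. The first is the acyclic bound and the second is the rate of the product code. If $L\mid m$, Pascal's rule gives $\Rpc=\Rac$, and this common value is $L$ times the rate of \cite{YMA} for a library of $q$ files.

\section{Achievable Schemes}

All three schemes use the combinatorial placement with integer $t\le n-1$. Other values of $t$ are reached by memory sharing. Symbols belong to a sufficiently large finite field $\FF$ of characteristic two.

\subsection{Reed--Solomon Delivery}

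We choose the coefficients of the direct scheme so that many of its transmissions become dependent. For one request or one scalar linear demand per user, such dependencies were found in \cite{YMA,WSJTC}. The map used below is a Koszul differential on the projective line, of the kind studied in \cite{ES03}.

\begin{theorem}\label{thm:rs}
For $n\ge2$, every request matrix can be served at rate
\[
\Big[L\binom{n-1}{t}+(m-L)\binom{n-2}{t}\Big]\Big/\binom nt .
\]
\hfill$\square$
\end{theorem}

\begin{IEEEproof}
Take distinct $\alpha_1,\dots,\alpha_m\in\FF$. Let $P_u(x)=\prod_{f\notin F_u}(x-\alpha_f)$, which has degree $d=m-L$. For $|S|=t+1$ and $0\le j<L$ define
\[
X_{S,j}=\sum_{u\in S}\sum_{f=1}^m\alpha_f^{\,j}P_u(\alpha_f)\,W_{f,S\setminus\{u\}}.
\]
A user $u\in S$ has cached the terms that belong to the other members of $S$. Since $P_u(\alpha_f)\ne0$ exactly when $f\in F_u$, the remaining terms form an invertible Vandermonde system in the packets $W_{f,S\setminus\{u\}}$, $f\in F_u$. It therefore suffices to send a basis of the linear forms $X_{S,j}$.

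A linear combination of these forms is described by polynomials $c_S$ of degree less than $L$. It equals $\sum_{T,f}z_T(\alpha_f)W_{f,T}$, where
\[
z_T=\sum_{u\notin T}P_u\,c_{T\cup\{u\}}.
\]
We bound the rank of $c\mapsto z$. Replacing the non-leading coefficients of the $P_u$ by indeterminates cannot lower this rank, so we may assume that $P_1$ and $P_2$ are coprime. For $|T'|=t-1$ we have
\begin{equation}\label{eq:cycle}
\sum_{u\notin T'}P_u\,z_{T'\cup\{u\}}=0,
\end{equation}
because each term $P_uP_vc_{T'\cup\{u,v\}}$ occurs twice.

Divide each $z_T$ by $P_1$. Record the quotient ($L$ coefficients) if $1\notin T$, and also the remainder ($d$ coefficients) if $1,2\notin T$. Suppose that all recorded coefficients vanish. If $1\notin T$ and $2\in T$, then (\ref{eq:cycle}) with $T'=T\setminus\{2\}$ shows that $P_1$ divides $P_2z_T$, and hence divides $z_T$. Thus $z_T=0$ whenever $1\notin T$. If $1\in T$, then (\ref{eq:cycle}) with $T'=T\setminus\{1\}$ now gives $P_1z_T=0$. The record therefore determines $z$, and the rank is at most $L\binom{n-1}t+d\binom{n-2}t$.
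\end{IEEEproof}

\subsection{Product Code Delivery}

Call a set $S$ of $t+1$ users \emph{bad} if it properly contains some $D_f$, and \emph{good} otherwise. Let $N(\Fm)$ be the number of bad sets. It is zero if every file is requested by more than $t$ users.

\begin{theorem}\label{thm:pc}
Every request matrix $\Fm$ can be served by a linear code of rate at most
\[
\Rpc(t)+L\,N(\Fm)\Big/\binom nt .
\]
\hfill$\square$
\end{theorem}

The code lives in a tensor product of spaces whose dimensions decrease in steps of $L$. This choice was suggested by the products of line bundles used by Eisenbud and Schreyer \cite{ES09}. No result of that paper is needed.

\begin{IEEEproof}
If $t>n-q$, then $\Rpc(t)$ is the rate of the direct scheme. If some $D_f$ is empty, then all sets are bad and the direct scheme again suffices. Assume that neither case occurs.

\emph{1) Component spaces.} Let $E$ have a basis $\{e_{u,f}:f\in F_u\}$ indexed by the $nL$ requests. For a set $A$ of users, let $E_A$ be the span of the $e_{u,f}$ with $u\in A$. Put
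\[
w_f=\sum_{u\in D_f}e_{u,f},\qquad V={\rm span}\{w_1,\dots,w_m\}.
\]
The $w_f$ have disjoint supports. Hence $\dim V=m$, and $V\cap E_A=0$ if $A$ contains no $D_f$. For $0\le i\le t$ choose a subspace $C_i\supseteq V$ of dimension $(n-i)L$ such that
\begin{equation}\label{eq:compl}
E=C_i\oplus E_A\quad\text{if $|A|=i$ and $A$ contains no $D_f$.}
\end{equation}
This is possible because the images of these $E_A$ in $E/V$ all have dimension $iL\le nL-m$, and finitely many subspaces of equal dimension have a common complement over a large field.

\emph{2) Encoding.} Let
\[
\mathcal C=\sum_{i=0}^tC_0\otimes\dots\otimes C_{i-1}\otimes V\otimes C_{i+1}\otimes\dots\otimes C_t .
\]
This is the kernel of $\bigotimes_iC_i\to\bigotimes_i(C_i/V)$, so
\[
\dim\mathcal C=L^{t+1}\Big[\prod_{i=0}^t(n-i)-\prod_{i=0}^t(n-q-i)\Big].
\]
Split each packet into $\kappa=(t+1)!\,L^t$ symbols. Give each symbol of $W_{f,T}$ a coding vector, to be chosen below, in
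\begin{equation}\label{eq:support}
\mathcal C\cap(E_{T\cup D_f})^{\otimes(t+1)}.
\end{equation}
The server sends the sum of all symbols multiplied by their coding vectors. This is one element of $\mathcal C$, so its rate is $\dim\mathcal C/(\kappa\binom nt)=\Rpc(t)$. The server also sends the $L$ sums of the direct scheme for each bad set.

\emph{3) Removing interference.} Fix a user $u$. The coordinates of $E^{\otimes(t+1)}$ are indexed by tuples $\sigma=(\sigma_0,\dots,\sigma_t)$ of requests. Let $\Omega_u$ consist of the tuples whose users are distinct and form a good set containing $u$.

User $u$ subtracts the packets that it has cached or obtained from bad sets, and keeps only the coordinates in $\Omega_u$. By (\ref{eq:support}), packets with $u\notin T\cup D_f$ contribute nothing there. The remaining unknowns are the symbols of $W_{f,S\setminus\{u\}}$, for $f\in F_u$ and good $S\ni u$. Exactly $\kappa$ tuples have user set $S$ and contain the request $(u,f)$. We may therefore index the unknowns by $\Omega_u$ as well, and the system is square.

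\emph{4) Invertibility.} We exhibit coding vectors that make the system of user $u$ invertible. Let $\sigma\in\Omega_u$ have users $u_0,\dots,u_t$, forming the set $S$, and let $\sigma_i=(u,f)$. Put $c_i=w_f$. No proper subset of $S$ contains any $D_g$, so for each $j\ne i$ equation (\ref{eq:compl}) provides a vector
\[
c_j\in C_j\cap\big(e_{\sigma_j}+E_{\{u_0,\dots,u_{j-1}\}}\big).
\]
Assign $c_0\otimes\dots\otimes c_t$ to the unknown $\sigma$. This vector lies in (\ref{eq:support}) for $T=S\setminus\{u\}$, and its coordinate at $\sigma$ is $1$.

Suppose that its coordinate at $\sigma'\in\Omega_u$ is nonzero. If $\sigma'$ agrees with $\sigma$ before a position $j\ne i$, then the user of $\sigma'_j$ is not among $u_0,\dots,u_{j-1}$, which forces $\sigma'_j=\sigma_j$. Thus the two tuples agree before position $i$. If $u$ occupies position $i$ of $\sigma'$, then $\sigma'_i=(u,f)$, and the same argument gives $\sigma'=\sigma$. Otherwise $u$ occurs later in $\sigma'$ than in $\sigma$. Ordering $\Omega_u$ by the position of $u$ therefore makes the matrix triangular with unit diagonal.

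It follows that the determinant of each user is a nonzero polynomial on the product of the spaces (\ref{eq:support}). As in \cite{KM}, over a large field there is one choice of coding vectors at which the product of these $n$ polynomials is nonzero.
\end{IEEEproof}

\subsection{Delivery for Small Caches}

For $t=1$ the cost of the bad sets can be avoided.

\begin{theorem}\label{thm:one}
If $t=1$ and $m\le(n-1)L$, every request matrix can be served at rate
\begin{equation}\label{eq:one}
\Rpc(1)=m-\frac{m(m+L)}{2Ln}.
\end{equation}
\hfill$\square$
\end{theorem}

\begin{IEEEproof}
The right side of (\ref{eq:one}) increases with $m$ in the stated range, so we may discard the files that nobody requests. Split each packet into $2L$ symbols. We define a linear code $\mathcal N$ in the space of all libraries. Its $m(m+L)$ information symbols are $s_{f,g}$ for ordered pairs of distinct files, and $s_f^{(1)},\dots,s_f^{(L+1)}$ for each file. In a codeword, packet $(f,\{u\})$ consists of
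\begin{itemize}
\item $s_{f,g}$ and $s_{g,f}$ for $g\in F_u$, if $f\notin F_u$;
\item $s_{f,g}$ for $g\in F_u\setminus\{f\}$ and all $s_f^{(j)}$, if $f\in F_u$.
\end{itemize}
The packets cached by $u$ contain every information symbol with a subscript in $F_u$. Since every file is requested, $\dim\mathcal N=m(m+L)$. Moreover, file $f$ contains only symbols with a subscript $f$. A codeword that vanishes on the cache of $u$ therefore vanishes on all files in $F_u$.

The server sends the syndrome of the library with respect to $\mathcal N$, which has rate (\ref{eq:one}). Two libraries with the same syndrome and the same $Z_u$ agree on $F_u$, so user $u$ can decode.
\end{IEEEproof}

\section{Performance Analysis}

A worst-case request matrix may have many bad sets. By changing the placement, we show that they cost little, uniformly in the parameters.

\begin{theorem}\label{thm:worst}
For all $n,m,L$ and $0<M<m$,
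\begin{equation}\label{eq:inf}
\Run(M,L)\le L\,\frac{1-p}{p}\big(1-(1-p)^{q}\big).
\end{equation}
For $n\ge2$ and $0\le M\le m$,
\begin{equation}\label{eq:unif}
\Run(M,L)\le\Big(1+\frac1{\sqrt n-1}\Big)\Rpc(t).
\end{equation}
\hfill$\square$
\end{theorem}

\begin{IEEEproof}
For (\ref{eq:inf}) we may take $p$ rational, by monotonicity of the left side and continuity of the right side. Add fictitious users to reach a total of $n'$, with $t'=pn'$ an integer, and use the combinatorial placement for $n'$ users. Divide the fictitious users into $\lceil q\rceil$ groups of size at least $J=\lfloor(n'-n)/\lceil q\rceil\rfloor$. Give each group a common request set, so that these sets cover the library.

Every bad set contains a whole group. The fraction of bad sets is therefore at most $\lceil q\rceil((t'+1)/n')^J$, which vanishes as $n'\to\infty$. The product in (\ref{eq:pc}) tends to $(1-p)^q$. Theorem~\ref{thm:pc} now gives (\ref{eq:inf}).

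It suffices to prove (\ref{eq:unif}) for integers $t\le n-1$. Bernoulli's inequality gives
\[
(1-p)^q=\prod_{i=0}^{t-1}\Big(1-\frac1{n-i}\Big)^q\ge\prod_{i=0}^t\Big(1-\frac q{n-i}\Big)^+ .
\]
Hence (\ref{eq:inf}) is at most $(1+1/t)\Rpc(t)$, which settles $t\ge\sqrt n$.

For $t<\sqrt n$, let each user store the caches of $L$ virtual single-request users, a device also used in \cite{LLKL}. The scheme of \cite{YMA} for $nL$ users with parameter $t$ needs memory $M/L$ per virtual user and has rate at most
\[
\frac{nL-t}{t+1}\Big[1-\prod_{i=0}^t\Big(1-\frac m{nL-i}\Big)^+\Big]\le\frac n{n-t}\,\Rpc(t).
\]
Here we used $nL-i\ge L(n-i)$. Finally, $n/(n-t)\le1+1/(\sqrt n-1)$.
\end{IEEEproof}

As an illustration, take $M=L$ and let $n$ and then $q$ grow. The upper bound computed in \cite{JTLC} becomes $0.75\,m$ after memory sharing, whereas (\ref{eq:inf}) becomes $(1-1/e)\,m$.

\section{Converse and Optimality}

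Consider a sequence of codes with uncoded placement, vanishing error probability and rate tending to $R$. Fix a set of \emph{active} users and their requests. The other requests are arbitrary. In this section $W_{f,T}$ denotes the bits of file $f$ that are cached, among the active users, by exactly those in $T$. We write $W_G$ for the files in a set $G$.

We relabel all users and all files by uniformly random permutations before applying the code. Every entropy is averaged over the relabeling, divided by $B$, and taken in the limit along a subsequence. The resulting quantities obey all Shannon inequalities, together with $H(X)\le R$ and, by Fano's inequality,
\[
H(W_{F_u}\mid X,Z_u)=0 .
\]
Let $\tau$ be the number of users that cache a random library bit, so that $\EE\tau\le t$. Let $\mathsf T$ be the set of active users that cache it. By symmetry, $H(W_{f,T})=\PP(\mathsf T=T)$, and $H(Z_{u,f})$ has a common value $\mu\le p$. Let $y_i$ be the probability that $\mathsf T$ avoids $i$ given active users.

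\subsection{The Acyclic Bound}

This subsection adapts the standard argument of \cite{WTP,YMA}. For a set $\mathcal S$ of packets, let $h(\mathcal S)$ be the entropy of $X$ given all packets outside $\mathcal S$. Since the packets are independent, $h$ is monotone and submodular, and $h(\mathcal S)\le H(\mathcal S)$.

\begin{lemma}\label{lem:ac}
Let $G$ be a set of files, $\mathcal T$ a family of sets of active users, and $v_1,\dots,v_s$ distinct active users. Let $n_i$ be the number of files of $G$ requested by $v_i$ and by no earlier $v_j$. Then
\begin{equation}\label{eq:peel}
h(G\times\mathcal T)\ge\sum_{i=1}^s n_i\,\PP(\mathsf T\in\mathcal T;\ v_1,\dots,v_i\notin\mathsf T).
\end{equation}
\hfill$\square$
\end{lemma}

\begin{IEEEproof}
Suppose that $v$ caches no packet of $\mathcal S$ and requests all of $\mathcal D\subseteq\mathcal S$. Then $X$ and the packets outside $\mathcal S$ determine $\mathcal D$, so $h(\mathcal S)=h(\mathcal S\setminus\mathcal D)+H(\mathcal D)$. For $i=1,\dots,s$, discard the packets cached by $v_i$ and then apply this identity to the remaining packets that $v_i$ requests.
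\end{IEEEproof}

\begin{theorem}\label{thm:ac}
$\Run(M,L)\ge\Rac(t)$.
\hfill$\square$
\end{theorem}

\begin{IEEEproof}
Choose requests with $n_i=\ell_i(m)$. Since $y_i=\EE\big[\binom{n-\tau}i/\binom ni\big]$, Lemma~\ref{lem:ac} gives
\begin{equation}\label{eq:jensen}
H(X)\ge\sum_{i\le n}\ell_i(m)y_i=\EE\,\Rac(\tau)\ge\Rac(t).
\end{equation}
The last step holds because each $\binom{n-\tau}i$ is convex and nonincreasing on $\tau\in\{0,\dots,n\}$.
\end{IEEEproof}

\subsection{Beyond the Acyclic Bound}

From now on the active users consist of $J\ge1$ users for each $L$-subset of the library. The following quantities are further averaged over a uniform $j$-set $G$ of files and uniform distinct $f,g\notin G$:
\begin{align*}
r(j)&=H(W_G\mid X),\\
\phi(j)&=H(X\mid W_G)=H(X)+r(j)-j,\\
\Delta(j)&=I(W_f;W_g\mid X,W_G)\\
&=2\phi(j+1)-\phi(j)-\phi(j+2).
\end{align*}
Next choose uniformly an active user $u$, an $a$-set $A\subseteq F_u$, a $b$-set $Q$ disjoint from $F_u$, and a file $g\notin F_u\cup Q$. For $0\le a\le L$ and $0\le b<m-L$ define the average
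\[
\omega(a,b)=H(Z_{u,g}\mid X,W_A,W_Q).
\]
This measures the remaining uncertainty in what a user has cached of a file that it does \emph{not} request. It is at most $\mu$ and is nonincreasing in both arguments.

The next lemma reveals requested files one at a time while withdrawing unrequested ones. The number of known files stays constant, so a single value of $\Delta$ controls the whole change.

\begin{lemma}\label{lem:ex}
If $1\le a\le L$, $\beta\ge0$ and $a-1+\beta\le j\le b<m-L$, then
\[
\omega(0,b)\le a\,\Delta(j)+\omega(a,\beta).
\]
\hfill$\square$
\end{lemma}

\begin{IEEEproof}
For $0\le i<a$ take $|A|=i$, $|Q|=j-i$ and a uniform $f\in F_u\setminus A$. All request sets are equally represented, so $(A\cup Q,f,g)$ is distributed as $(G,f,g)$ in the definition of $\Delta(j)$. Since $Z_{u,g}$ is a function of $W_g$,
\begin{align*}
&\omega(i,j-i)-\omega(i+1,j-i)\\
&\qquad=I(Z_{u,g};W_f\mid X,W_A,W_Q)\le\Delta(j).
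\end{align*}
Alternating this with monotonicity in the second argument gives $\omega(0,j)\le a\Delta(j)+\omega(a,j-a+1)$. The claim follows from $b\ge j$ and $j-a+1\ge\beta$.
\end{IEEEproof}

\begin{theorem}\label{thm:new}
If $m\ge3L$, $L\nmid m$ and $n\ge\binom mL$, then for every $M$,
\[
\Run(M,L)\ge m-\frac{m+L}{2L}\,M .
\]
\hfill$\square$
\end{theorem}

\begin{IEEEproof}
Take $J=1$. Write $m=kL+\theta$ with $k\ge3$ and $0<\theta<L$. Put $b=L+\theta<m-L$ and $\omega_0=\omega(0,b)$.

\emph{1) The first $b$ files.} Choose an active user $u$ uniformly. Form $G$ by adding $\theta$ uniformly chosen files to $F_u$, and order $G$ at random. Let $W_{<g}$ be the files of $G$ that precede $g$. Then
\begin{equation}\label{eq:chain}
m\mu\ge I(Z_u;W_G\mid X)=\sum_{g\in G}I(Z_u;W_g\mid X,W_{<g}).
\end{equation}
A term with $g\in F_u$ equals $H(W_g\mid X,W_{<g})$. Given the ordered set $G$, the set $F_u$ is a uniform $L$-subset of it. These terms therefore contribute $(L/b)\,r(b)$ on average.

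Now consider $g\in G\setminus F_u$, preceded by $a$ files of $F_u$ and by $\beta\le\theta-1$ other files. Let $\iota(a,\beta)$ be the average of its term. The variable $Z_{u,g}$ is a function of $Z_u$ and also of $W_g$, while $(X,Z_u)$ determines $W_{F_u}$. These two facts give, respectively,
\[
\iota(a,\beta)\ge\omega(a,\beta),\qquad
\iota(a,\beta)\ge\sum_{j=a+\beta}^{L-1+\beta}\Delta(j).
\]
For $1\le a<L$, apply Lemma~\ref{lem:ex} at the index $j$ of the smallest term in this sum, which satisfies $j\le b$. We obtain
\[
\omega_0\le\Big(\frac a{L-a}+1\Big)\iota(a,\beta),
\]
that is, $\iota(a,\beta)\ge(1-a/L)\,\omega_0$. This also holds for $a=0$ by monotonicity of $\omega$, and for $a=L$ trivially. For each of the $\theta$ added files, $a$ is uniform on $\{0,\dots,L\}$. Hence (\ref{eq:chain}) yields
\begin{equation}\label{eq:first}
r(b)\le\frac bL\Big(m\mu-\frac{\theta\omega_0}2\Big).
\end{equation}

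\emph{2) The remaining files.} For a uniform $j$-set $Q$ disjoint from $F_u$,
\begin{align*}
r(j+L)-r(j)&=H(W_{F_u}\mid X,W_Q)\\
&\le H(Z_u\mid X,W_Q)\le(m-j)\mu .
\end{align*}
At $j=b$, each of the $(k-2)L\ge L$ files outside $F_u\cup Q$ contributes on average at most $\omega_0$ in place of $\mu$. This improves the last bound by at least $L(\mu-\omega_0)$. Summing over $j=b,b+L,\dots,m-L$ and adding (\ref{eq:first}), we get
\begin{align*}
r(m)\le{}&\mu\Big[\frac bL\Big(m-\frac\theta2\Big)+\frac{Lk(k-1)}2\Big]\\
&+(\mu-\omega_0)\Big(\frac{b\theta}{2L}-L\Big).
\end{align*}
The square bracket equals $m(m+L)/(2L)$. The last term is nonpositive because $b\theta\le2L^2$. The theorem follows from $H(X)=m-r(m)$ and $m\mu\le M$.
\end{IEEEproof}

Lemma~\ref{lem:ex} also applies to larger caches.

\begin{theorem}\label{thm:strict}
Let $m>2L$, $L\nmid m$ and $0<M<m$. If $n\ge(\lceil t\rceil+1)\binom mL$, then $\Run(M,L)>\Rac(t)$. Moreover, for fixed $m$, $L$ and $M$,
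\[
\lim_{n\to\infty}\Run(M,L)>\lim_{n\to\infty}\Rac(t)=\sum_i\ell_i(m)(1-p)^i .
\]
\hfill$\square$
\end{theorem}

\begin{IEEEproof}
Write $m=kL+\theta$ with $k\ge2$ and $0<\theta<L$. Define
\[
\rho(x)=\sum_i\ell_i(x)y_i,\qquad\rho'(x)=\sum_i\ell_i(x)y_{i+1},
\]
and let $\eta$ be $m$ times the probability that $\mathsf T$ contains $J$ given users. We first prove that
\begin{equation}\label{eq:claim}
H(X)=\rho(m)\ \Longrightarrow\ y_k-y_{k+1}\le(2L+2)\eta .
\end{equation}
A set $G$ of $x\ge L$ files can be covered by request sets contained in $G$, with $n_i=\ell_i(x)$. Hence Lemma~\ref{lem:ac} gives
\begin{equation}\label{eq:two}
H(X\mid W_{G^c},Z_u)\ge
\begin{cases}\rho(x),&F_u\subseteq G,\\ \rho'(x),&F_u\cap G=\emptyset.\end{cases}
\end{equation}
In particular $\phi(m-x)\ge\rho(x)$. Assume now that $H(X)=\rho(m)=Ly_1+\rho'(m-L)$. Decodability implies, for every active $u$,
\begin{equation}\label{eq:tight}
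H(X\mid W_{F_u},Z_u)=H(X\mid Z_u)-Ly_1\le\rho'(m-L).
\end{equation}

\emph{1) A bound on $\phi(L)$.} Fix a request set $F$, and let $u_1,\dots,u_J$ be its users. Put $G=F^c$ and fix a covering of $G$ as above. Let $\delta(\mathcal T)$ be the left side of (\ref{eq:peel}) minus its right side. This function is nonnegative and submodular. By (\ref{eq:tight}) it vanishes on each family $\{T:u_i\notin T\}$, and so it vanishes on their union. The packets of $G$ outside this union have total size at most $\eta$. Therefore
\begin{equation}\label{eq:phiL}
\phi(L)\le\rho(m-L)+\eta .
\end{equation}

\emph{2) A bound on $\Delta(L-1)$.} Since $0<\theta<L$, we have $\rho(m-L\pm1)=\rho(m-L)\pm y_k$. Since $m-L-1\ge L$, this gives $\phi(L\mp1)\ge\rho(m-L)\pm y_k$. Together with (\ref{eq:phiL}) and $\Delta(L-1)\ge0$, we obtain
\begin{align}
\Delta(L-1)&\le2\eta,\notag\\
\phi(L)-\phi(L+1)&\ge\phi(L-1)-\phi(L)\ge y_k-\eta.\label{eq:slope}
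\end{align}

\emph{3) Two values of $\omega$.} Let $Q$ be an $L$-set disjoint from $F_u$. By (\ref{eq:phiL}) and the first case of (\ref{eq:two}), $I(Z_u;X\mid W_Q)\le\eta$ on average. Hence $\omega(0,L)\ge\mu-\eta$.

For $g\notin F_u$, the rest of $Z_u$ is independent of $W_g$ given $(W_{F_u},Z_{u,g})$. Thus (\ref{eq:tight}) and the second case of (\ref{eq:two}) give
\begin{align*}
I(W_g;X\mid W_{F_u},Z_{u,g})&\le I(W_g;X\mid W_{F_u},Z_u)\\
&\le\rho'(m-L)-\rho'(m-L-1)\\
&=y_{k+1}.
\end{align*}
By (\ref{eq:slope}), the average of $I(W_g;X\mid W_{F_u})$ is at least $y_k-\eta$. The difference between these two mutual informations is $I(Z_{u,g};X\mid W_{F_u})$. Hence
\[
\omega(L,0)\le\mu-(y_k-y_{k+1})+\eta .
\]
Lemma~\ref{lem:ex} gives $\omega(0,L)\le L\Delta(L-1)+\omega(L,0)$, and (\ref{eq:claim}) follows.

\emph{4) Finite $n$.} Suppose that $\Run(M,L)=\Rac(t)$, and take $J=\lceil t\rceil+1$. Then equality holds throughout (\ref{eq:jensen}). The sequence $\Rac(\tau)$ is strictly decreasing and, because $\ell_2(m)>0$, strictly convex. Hence $\tau\in\{\lfloor t\rfloor,\lceil t\rceil\}$ almost surely, with mean $t$. It follows that $\eta=0$. It also follows that $y_k>y_{k+1}$, since $1\le\lceil t\rceil\le n-k$. This contradicts (\ref{eq:claim}).

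\emph{5) The limit.} The rate $\Run$ is bounded and nondecreasing in $n$, so its limit exists. By Theorem~\ref{thm:ac} it is at least $\sum_i\ell_i(m)(1-p)^i$. Suppose that equality holds. Fix $J$ and take a sequence of codes with $n\to\infty$ whose rates tend to this value. Along a subsequence, $\tau/n$ converges in distribution to some $\xi\in[0,1]$ with $\EE\xi\le p$. In the limit, $y_i=\EE(1-\xi)^i$ and $\eta=m\,\EE\xi^J$. Now
\[
H(X)\le\sum_i\ell_i(m)(1-p)^i\le\rho(m)\le H(X),
\]
so strict convexity and monotonicity force $\xi=p$ almost surely. Then (\ref{eq:claim}) reads $p(1-p)^k\le(2L+2)\,m\,p^J$, which is false for large $J$.
\end{IEEEproof}

\subsection{Optimality}

\begin{theorem}\label{thm:opt}
The following statements hold.
\begin{enumerate}
\item If $m\le2L$, then $\Run(M,L)=\Rac(t)$ for all $n$ and $M$.
\item Let $M\le m/n$. If $L\mid m$ and $n\ge m/L$, or if $m\ge3L$ and $n\ge\binom mL$, then
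\[
\Run(M,L)=m-\frac{m+L}{2L}\,M .
\]
\item If $L\mid m$ and $n\ge2$, then for all $M$,
\[
\Rac(t)\le\Run(M,L)\le\Big(1+\frac1{\sqrt n-1}\Big)\Rac(t).
\]
\item Let $L\mid m$ and let $t$ be an integer. Suppose that $\Fm$ contains $m/L$ disjoint request sets and that every file is requested more than $t$ times. Then the optimal rate for $\Fm$ under the combinatorial placement is $\Rac(t)$.
\item Fix $m$, $L$ and $M$ with $L\mid m$. Let the $F_u$ be independent and uniform, and allow the rate to depend on $\Fm$. The least expected rate over all uncoded placements differs from $\Rac(t)$ by at most $e^{-\Omega(n)}$.
\hfill$\square$
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part 1 follows from Theorems~\ref{thm:rs} and~\ref{thm:ac}, the case $n=1$ being trivial.

For part 2, share memory between the point $(M,R)=(0,m)$ and the rate (\ref{eq:one}). The latter is achieved by the direct scheme if $m=nL$, and by Theorem~\ref{thm:one} in all other stated cases. The converse is Theorem~\ref{thm:ac} if $L\mid m$, and Theorem~\ref{thm:new} otherwise.

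Since $\Rpc=\Rac$ when $L\mid m$, part 3 follows from Theorems~\ref{thm:worst} and~\ref{thm:ac}. Part 4 follows from Theorem~\ref{thm:pc} and Lemma~\ref{lem:ac}.

For part 5 we may assume $M<m$. At integer $t$, a given set of $t+1$ users is bad with probability at most $m(1-L/m)^{n-t-1}$. Theorem~\ref{thm:pc} and memory sharing give the upper bound. The event that $\Fm$ contains $q$ disjoint request sets is invariant under relabeling, and has probability at least $1-q\big(1-1/\binom mL\big)^n$. By (\ref{eq:jensen}), the rate averaged over the relabelings of any such $\Fm$ is at least $\Rac(t)$. This gives the lower bound.
\end{IEEEproof}

Combining parts 1 and 3 with Theorem~\ref{thm:strict} gives the classification announced in the introduction.

\begin{theorem}\label{thm:iff}
Fix $m$, $L$ and $0<M<m$. Then $\Run(M,L)-\Rac(t)\to0$ as $n\to\infty$ if and only if $m\le2L$ or $L\mid m$.
\hfill$\square$
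\end{theorem}

For $n=m=3$, $M=1$ and $L=2$, part 1 of Theorem~\ref{thm:opt} returns the rate $5/3$ achieved in \cite{JTLC}. For $m=7$, $L=2$, $n\ge21$ and $M\le7/n$, the optimal rate is $7-9M/4$, while the acyclic bound is $7-16M/7$.

\section{Discussions}\label{sec:disc}

The acyclic bound looks only at $\lceil m/L\rceil$ users whose requests cover the library. When $m>2L$ and $L\nmid m$, it neglects the fact that one codeword must serve many different coverings at once. Lemma~\ref{lem:ex} measures the cost of doing so. In the regime of Theorem~\ref{thm:opt}, part 2, the optimal rate is the single-request formula evaluated at the real number $m/L$, whereas the acyclic bound interpolates that formula linearly between integers.

Several exact values remain open. If $m=qL$ with integers $q\ge3$ and $L\ge2$, we do not know whether $\Rac(t)$ is attained for every request matrix when $2\le t<n-q$. If $m>2L$ and $L\nmid m$, the only new exact values obtained here are those of Theorem~\ref{thm:opt}, part 2, which exclude $2L<m<3L$. With many users the remaining uncertainty is small. Put $k=\lfloor q\rfloor$ and $\lambda=-\ln(1-p)$. Linear interpolation of $e^{-\lambda x}$ on $[k,k+1]$ has error at most $\lambda^2e^{-k\lambda}/8$. The ratio of (\ref{eq:inf}) to the limiting acyclic bound is therefore at most
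\[
1+\frac{\lambda^2}{8(e^{k\lambda}-1)}\le1+\frac1{8k^2}.
\]

The Reed--Solomon scheme needs no packetization beyond that of \cite{MN}, while the product code splits each packet into $(t+1)!\,L^t$ symbols. Finally, coding across files in the caching phase can lower the rate even for $L=1$ \cite{MN}, and our converses do not cover such placements.

\end{document}
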